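# How Many Queries Does It Take to Certify That a Counterfactual Explanation Survives Retraining?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamman et al. (2023) judge whether a counterfactual explanation will survive a model change by evaluating one network at $k$ nearby points. Their sampling error is of order $k^{-1/2}$, but their guarantee assumes that the old and new models already agree on average near the counterfactual. We determine what any such measure can achieve when that assumption is replaced by retraining from a new seed, for infinitely wide networks on the sphere in $\mathbb R^d$. Suppose that queries stay within angle $\theta$ of the counterfactual, and let $\omega=\frac2\pi\arcsin\tan^2\frac\theta2$. We prove that $d^{1/\omega-1+o(1)}$ queries are necessary and sufficient to decide robustness. Below this threshold, no adaptive test can tell a counterfactual that survives almost every seed from one that survives almost none. For Gaussian noise as large as the features themselves, the threshold is about $d^{8.1}$, and its exponent grows like $2\pi/\theta^2$ as the neighborhood shrinks. Even at a point chosen independently of the model, the optimal error is $k^{-\omega/2+o(1)}$. A signed combination of local averages attains both bounds.

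## 1. Introduction

A counterfactual explanation tells a rejected applicant which changes would lead to acceptance. The advice is useful only if it still works after the model is retrained. Retraining many times to check this is expensive, and an outside auditor may be unable to do it at all.

Hamman et al. (2023) propose a shortcut called *Stability*. It evaluates the deployed model at $k$ Gaussian perturbations of the counterfactual, and it can be applied to the output of any counterfactual generator. They prove that the new model's output is at least Stability minus $\epsilon$, except with probability $\exp(-\Omega(k\epsilon^2))$. The theorem requires $\epsilon>2\epsilon'$, where $\epsilon'$ is an *assumed* bound on the difference between the local averages of the two models. Their experiments retrain with new seeds. A seed shifts these local averages, and taking more samples does not remove the shift.

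This leads to our question: *how many local queries to one trained network does the best possible measure need in order to predict the effect of a new seed?*

We answer it in the kernel regime of wide networks. For a query radius $\theta\in(0,\pi/2)$, put
$$\omega(\theta)=\frac2\pi\arcsin\Big(\tan^2\frac\theta2\Big),\qquad \alpha(\theta)=\frac1{\omega(\theta)}-1 .$$
Our contributions are as follows.

- **A lower bound for every local measure.** With $d^a$ queries and $a<\alpha(\theta)$, robust and fragile counterfactuals can be statistically indistinguishable (Theorem 1). The queries may be adaptive and the answers exact.
- **The optimal sampling rate.** At a point that does not depend on the model, no measure improves on the exponent in $k^{-\omega/2}$ (Theorem 2).
- **An example for Stability.** For every noise level and sample size, a counterfactual can have relaxed Stability tending to $1$ and an exponentially small chance of surviving (Proposition 1).
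- **A matching measure.** Extrapolating averages taken at $O(\log d)$ radii attains both exponents, with no assumption of local agreement (Theorem 3).

### 1.1 Related Works

Local sampling measures were introduced for trees by Dutta et al. (2022) and for neural networks by Hamman et al. (2023). The closest later result is that of Hamman et al. (2025). They treat the deployed model as a random draw around a common mean, as we do, and bound that mean from below by local sampling. Their bound also has an error floor, set by an assumed local closeness of each model to the mean. We show that in our setting the floor can be removed, and we find the cost of removing it.

Marzari et al. (2024) prove NP-hardness of certification under bounded parameter shifts. Our lower bounds concern a different change, hold for typical trained networks, and use no complexity assumption. Stępka et al. (2025) obtain guarantees by sampling retrained models. Kostrzewa and Zięba (2026) find empirically that a local sampling method transfers well across model changes.

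We use the kernel description of training (Jacot et al., 2018; Lee et al., 2019). That kernel methods learn polynomials one degree at a time is known (Ghorbani et al., 2021; Ghosh et al., 2022), and Lemma 1 is a simple instance.

Several proof ideas come from other areas:

- Extrapolation in a noise level appears in Cook and Stefanski (1994).
- Power laws for analytic continuation are classical; see Trefethen (2020).
- Polyanskiy et al. (2017) combine duality and complex analysis to find sharp sample exponents for population recovery.
- The factor $\sqrt k$ in Lemma 3 is inspired by Vybíral's (2020) variant of the Schur product theorem. The series of Bernstein polynomials in its proof is inspired by Nacu and Peres (2005).

## 2. Preliminaries

Inputs are normalized to the unit sphere $\mathbb S\subset\mathbb R^d$, which carries the uniform probability measure. A model has a logit $f:\mathbb S\to\mathbb R$ and an output $m=1/(1+e^{-f})$. It accepts $x$ if $f(x)\ge0$.

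All limits are as $d\to\infty$. Constants $c,C>0$ depend only on parameters held fixed, $\tilde O$ hides powers of $\log d$, and "with high probability" means with probability $1-o(1)$. We fix an integer $\ell\ge1$ and write $\Pi$ for the orthogonal projection of $L^2(\mathbb S)$ onto polynomials of degree at most $\ell$. The standard normal distribution function is $\Phi$.

### 2.1 Background on Counterfactuals

A counterfactual for a rejected point $x_0$ is an accepted point $x$. A *generator* is any randomized rule that chooses a point $x$ from $x_0$ and $f$.

The relaxed Stability of Hamman et al. (2023), which their algorithms compare with a threshold, is
$$\hat R_{k,\sigma^2}(x,m)=\frac1k\sum_{i=1}^k\big(m(y_i)-|m(x)-m(y_i)|\big).$$
In our normalization, $y_i$ is an independent draw from $\mathcal N(x,\sigma^2I/d)$, rescaled to unit length. Thus $\sigma$ is measured in standard deviations of one feature.

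**Definition 1 (Local Measure).** A $(k,\theta)$-local measure is a randomized algorithm that receives $x$, adaptively evaluates $f$ at no more than $k$ points within angle $\theta$ of $x$, and outputs a number $R(x)$. Its randomness is independent of the model and the generator.

For any fixed $\theta>\arctan\sigma$, polynomially many Gaussian samples all lie within angle $\theta$ with high probability. Definition 1 therefore covers Stability.

**Goals:** We seek the smallest $k$ for which a local measure can determine whether $x$ survives retraining, and the best accuracy it can reach.

## 3. Main Theoretical Contributions

We first define the model change. We then state the two lower bounds and give the example for Stability.

### 3.1 Model Change by Reseeding

Let $K(t)=\sum_jK_jt^j$ be the covariance kernel at initialization and $\Theta(t)=\sum_j\Theta_jt^j$ the neural tangent kernel. Both are evaluated at $t=\langle y,y'\rangle$ and do not depend on $d$. We assume that, for some $A>0$,
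$$K(1)=1,\quad K'(1)<\infty,\quad K_j\ge c(1+j)^{-A},\quad \Theta_j>0,\quad\Theta(1)<\infty. \tag{1}$$
Fully connected ReLU networks with any fixed number $L\ge2$ of hidden layers satisfy (1); see Appendix B.

**Definition 2 (Reseeding).** A target $f^*$ is *admissible* if it is a polynomial of degree at most $\ell$ with $\|f^*\|_\infty\le\sqrt d\log d$. Let $g$ be a centered Gaussian process with covariance $K$, called the *seed*. For a training time $d^\ell\log^2d\le T\le d^{\ell+1}$, the trained logit is
$$f=f^*+e^{-T\Theta}(g-f^*),$$
where $\Theta$ acts as an integral operator. The retrained logit $F$ uses an independent seed. The *validity* of $x$ is $V(x)=\Pr(F(x)\ge0)$, where the probability is over the new seed only.

This is the standard description of an infinitely wide network trained by gradient flow on the population squared loss. The range of $T$ is the stage at which degree $\ell$ has been learned and degree $\ell+1$ has not. A linear target of unit variance has supremum $\sqrt d$, which explains the normalization. Measures may know $K,\Theta,T,\ell$, but not $f^*$ or $g$.

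Our lower bounds use the *random target* $f^*=\Pi g'$, where $g'$ is an independent copy of $g$. For $\ell=1$, this is a random affine function.

**Lemma 1 (Effect of the Seed).** *Let $\mu=(I-e^{-T\Theta})f^*$. For large $d$:*

1. *$\|\mu\|_\infty\le2\|f^*\|_\infty$, and $V(x)=\Phi(\mu(x)/s)$ for a known number $s\in[c,1]$.*
2. *For every fixed $B$, $\|\Pi f-\mu\|_\infty\le d^{-B}$ with high probability.*
3. *The random target is admissible with high probability. Under it, $f$ is a centered Gaussian process whose covariance $\Gamma$ satisfies $cK\preceq\Gamma\preceq K$.*

Predicting validity thus amounts to estimating $\mu(x)\approx\Pi f(x)$. We write $\|\cdot\|_{\mathcal H}$ for the norm of the reproducing kernel Hilbert space (RKHS) of $\Gamma$.

### 3.2 Lower Bounds for Local Measures

**Theorem 1 (Indistinguishable Counterfactuals).** *Fix $\theta\in(0,\pi/2)$, $0<a<\alpha(\theta)$ and $r_0>0$. Let $x_0\in\mathbb S$ and use the random target. There are $\xi>0$ and two generators, with outputs $x_+$ and $x_-$, such that:*

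1. *With high probability, both outputs are accepted, lie within angle $r_0$ of $x_0$, and satisfy*
$$V(x_+)\ge1-e^{-d^\xi},\qquad V(x_-)\le e^{-d^\xi}.$$
2. *For every $(\lceil d^a\rceil,\theta)$-local measure, the laws of $R(x_+)$ and $R(x_-)$ have total variation distance $o(1)$.*

*Both statements remain true conditionally on $x_0$ being rejected.*

**Intuition Behind Our Result:** The average of $f$ over the ring $\{y:\langle x,y\rangle=t\}$ behaves like a power series in $t$, and $\mu(x)$ is roughly the sum of its first $\ell+1$ coefficients. A local measure sees the series only on $[\cos\theta,1]$, with noise $k^{-1/2}$. The number $\omega$ is the harmonic measure of this slit in the unit disc, seen from $0$. If the series has size $B$ on the disc, continuing it to $0$ has error about $B^{1-\omega}k^{-\omega/2}$.

At a fixed point, $B\approx1$. A generator has $d$ directions in which to exploit the seed, and can make $B\approx\sqrt d$. The error then becomes small only when $k$ exceeds $d^{1/\omega-1}$.

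*Proof Sketch:* The complete proof is in Appendix C. We first build a function that is tiny on the queried region but has a substantial low-degree part.

**Lemma 2 (Hidden Profile).** *Fix $\omega(\theta)<\omega'<1$ and $b>0$. There is a real polynomial $H$ of degree $O(\log d)$ with the following properties. For $x_0\in\mathbb S$ and $z\in\mathbb R^d$, put $h(y)=H(\langle x_0,y\rangle)$ and $h_z(y)=\langle z,y\rangle h(y)$. Then:*

1. *$|H|\le\tilde O(d^{-b(1-\omega')})$ on $[\cos\theta,1]$.*
2. *$\|h\|_{\mathcal H}\le\tilde O(d^{b\omega'})$ and $\|h_z\|_{\mathcal H}\le\tilde O(d^{b\omega'})\|z\|$.*
3. *$\|\Pi h-1\|_\infty=o(1)$ and $\|\Pi h_z-\langle z,\cdot\rangle\|_\infty\le o(1)\|z\|$.*

Small values alone do not make a function undetectable. Answers are exact, so a measure could place its queries close together and take differences. The next lemma shows that no placement gains more than a factor of about $\sqrt k$.

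**Lemma 3 (Interpolation at Arbitrary Queries).** *Fix $\rho\in(0,1)$. Let $H$ be a real polynomial of degree at most $D$, where $D\ge1$, with $|H|\le\delta$ on $[\rho,1]$. Let $x_0,y_1,\dots,y_k\in\mathbb S$ satisfy $\langle x_0,y_i\rangle\ge\rho$. There is a function $\varphi$ with $\varphi(y_i)=H(\langle x_0,y_i\rangle)$ for all $i$ such that, for all $z\in\mathbb R^d$,*
$$\|\varphi\|_{\mathcal H}\le CD^C\delta\sqrt k,\qquad\|\langle z,\cdot\rangle\varphi\|_{\mathcal H}\le CD^C\delta\sqrt k\,\|z\|,\qquad\|\Pi\varphi\|_\infty\le CD^C\delta .$$
*The constant $C$ does not depend on $d$, $k$ or the points.*

Each generator moves along a direction $Z$ computed from $f$. Given $Z$, the mean of $f$ is a positive multiple of $h_Z$ for one generator and a negative multiple for the other. By Lemma 2, this sign decides validity. By Lemma 3, local queries cannot detect it.

The same two lemmas give a bound when no generator is involved.

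**Theorem 2 (Sampling Rate at a Fixed Point).** *Fix $\theta\in(0,\pi/2)$ and $a,\eta>0$, and let $k=\lceil d^a\rceil$. Under the random target, for every $x\in\mathbb S$ and every $(k,\theta)$-local measure,*
$$\Pr\big(|R(x)-\mu(x)|\le k^{-\omega(\theta)/2-\eta}\big)=o(1).$$

The exponent approaches $1/2$ only as the queried region approaches a hemisphere.

### 3.3 An Example for Stability

For relaxed Stability, no number of samples suffices.

**Proposition 1.** *Fix $\sigma>0$ and $r\in(0,\pi/2)$, and use the random target. There is a generator whose output $x$ is at angle $r$ from $x_0$ and, for any $k=k(d)\ge1$, satisfies with high probability*
$$m(x)=1-o(1),\qquad\hat R_{k,\sigma^2}(x,m)=1-o(1),\qquad V(x)\le e^{-cd}.$$

With this base generator and any fixed threshold below $1$, the algorithm T-Rex:I of Hamman et al. (2023) returns $x$ unchanged with high probability. This does not contradict their theorem, which concerns the unrelaxed measure under different assumptions.

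## 4. Certifying Counterfactuals With an Optimal Measure

The optimal measure combines averages over several rings, using weights of both signs. Let $Q_j$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S$, normalized by $Q_j(1)=1$.

**Lemma 4 (Extrapolation Weights).** *Fix $0<\omega'<\omega(\theta)$ and $b>0$. There are $J=O(\log d)$ nodes $t_i$ in a fixed compact subinterval of $(\cos\theta,1)$, and real weights $w_i$, such that*
$$\sum_i|w_i|\le Cd^{b(1-\omega')},\qquad\sum_iw_iQ_j(t_i)=1\ \ (j\le\ell),\qquad\Big|\sum_iw_iQ_j(t_i)\Big|\le Cd^{-b\omega'}\ \ (j>\ell).$$

**Algorithm 1 (Extrapolated Stability).**

*Input:* query access to $f$, a point $x$, a budget $k$, and the nodes and weights of Lemma 4.

1. Round $x$ to a point $\tilde x$ of a fixed $d^{-B}$-net of $\mathbb S$ of size $e^{O(d\log d)}$, where $B$ is a large constant.
2. For each $i$, let $\bar f_i$ be the average of $f$ over $\lfloor k/J\rfloor$ independent uniform points of $\{y\in\mathbb S:\langle\tilde x,y\rangle=t_i\}$.
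3. Output $R(x)=\sum_iw_i\bar f_i$. The estimated validity is $\Phi(R(x)/s)$.

**Theorem 3 (Probabilistic Guarantee).** *Fix $\theta\in(0,\pi/2)$ and $a,\eta>0$. Let $k=\lceil d^a\rceil$ and $\omega=\omega(\theta)$. With suitable parameters in each case, Algorithm 1 is $(k,\theta)$-local and satisfies the following with high probability, uniformly over admissible targets and generators:*

1. *If $x$ is independent of the seed, then $|R(x)-\mu(x)|\le k^{-\omega/2+\eta}$.*
2. *If $x$ is the output of any generator, then $|R(x)-\mu(x)|\le\sqrt d\,(dk)^{-\omega/2+\eta}$.*

The proof is in Appendix D. Say that a test *errs* if it passes a point with $V\le0.01$ or fails a point with $V\ge0.99$.

**Corollary 1 (Sharp Threshold).** *If $a>\alpha(\theta)$, some $(\lceil d^a\rceil,\theta)$-local test errs with probability $o(1)$ for all admissible targets and all generators. If $0<a<\alpha(\theta)$, every such test errs with probability at least $1/2-o(1)$ for some admissible target and generator.*

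*Proof.* If $a>\alpha(\theta)$, then $(1+a)\omega>1$, so the second bound of Theorem 3 is $o(1)$ for small $\eta$. Since $s\ge c$, it suffices to pass $x$ when $R(x)\ge0$. If $a<\alpha(\theta)$, the error probabilities for the two generators of Theorem 1 sum to at least $1-o(1)$, and the random target is admissible with high probability. ∎

The table lists the resulting exponents, rounded.

| Radius $\theta$ | Noise level $\sigma=\tan\theta$ | Queries to test a counterfactual | Queries for error $\epsilon$ at a fixed point |
|---|---|---|---|
| $15^\circ$ | 0.27 | $d^{89.6}$ | $\epsilon^{-181.2}$ |
| $30^\circ$ | 0.58 | $d^{20.9}$ | $\epsilon^{-43.7}$ |
| $45^\circ$ | 1.00 | $d^{8.1}$ | $\epsilon^{-18.2}$ |
| $60^\circ$ | 1.73 | $d^{3.6}$ | $\epsilon^{-9.2}$ |
| $75^\circ$ | 3.73 | $d^{1.5}$ | $\epsilon^{-5.0}$ |

## 5. Discussion

The premise of Stability holds in this setting: the neighborhood of a counterfactual in one network reveals whether it will survive a new seed. Extracting that information takes $d^{1/\omega-1+o(1)}$ queries, and no redesign of the measure lowers the exponent. A cheaper guarantee must use a wider neighborhood, restrict the generator, or rely on further information or assumptions.

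**Limitations:** The results concern infinite width, population squared loss, uniform inputs and value queries. They are asymptotic in $d$ for fixed $\theta$, and we report no experiments. An owner who has the data or the seed is not subject to the lower bounds. The generators in Theorem 1 and Proposition 1 are designed to exploit the seed, and they move by a small constant angle. We do not claim that common generators, or the gradient steps of T-Rex, produce such points. Theorem 2 involves no adversarial generator.

## Appendix A. Relevant Inequalities

**Polynomials.** Markov's inequality states that $\|q'\|_\infty\le(2n^2/|I|)\|q\|_\infty$ for a polynomial of degree $n$ on an interval $I$. Bernstein's inequality on great circles shows that a polynomial $q$ of degree at most $\ell$ on $\mathbb S$ is $\ell\|q\|_\infty$-Lipschitz in angle.

**Two-constants theorem** (Ransford, 1995). Let a polynomial have modulus at most $B$ on a bounded planar domain, and at most $\delta\le B$ on a boundary set. If that set has harmonic measure at least $\omega'$ at $t$, then the modulus at $t$ is at most $\delta^{\omega'}B^{1-\omega'}$.

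In the unit disc slit along $[\rho,1)$, the slit has harmonic measure
$$\frac2\pi\operatorname{Re}\arcsin\Big(\frac{1-\rho}{1+\rho}\cdot\frac{1+t}{1-t}\Big).$$
Indeed, this function is bounded and harmonic, and it equals $1$ on the slit and $0$ on the circle away from $t=1$. For $\rho=\cos\theta$, its value at $0$ is $\omega(\theta)$.

**Spherical harmonics** (Dai and Xu, 2013). Let $P_j$ project onto the harmonics of degree $j$. Their dimension $N_j$ is nondecreasing in $j$, and $N_j\asymp d^j$ for fixed $j$. The kernel of $P_j$ is $N_jQ_j(\langle x,y\rangle)$. Let $A_t\varphi(x)$ be the average of $\varphi$ over $\{y:\langle x,y\rangle=t\}$. Then $A_tP_j=Q_j(t)P_j$.

Let $U$ and $U'$ be coordinates of uniform unit vectors in $\mathbb R^d$ and $\mathbb R^{d-1}$. We have $\Pr(|U|>u)\le2e^{-du^2/2}$, $\mathbb EU^{2j}=O(d^{-j})$ for fixed $j$, and
$$Q_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,U'\big)^j. \tag{2}$$
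Hence $|Q_j|\le1$ on $[-1,1]$, and $Q_j\to t^j$ coefficientwise for fixed $j$. Every power of $t$ is a nonnegative combination of the $Q_j$. By Cauchy–Schwarz,
$$\|\Pi\varphi\|_\infty\le Cd^{\ell/2}\|\varphi\|_2. \tag{3}$$

For a polynomial $\varphi$ of degree at most $D$ on $\mathbb S$, with $D\ge1$, we also have
$$\|\Pi\varphi\|_\infty\le CD^{2\ell+2}\|\varphi\|_\infty. \tag{4}$$
To see this, put $\psi(t)=A_t\varphi(x)$. This is a polynomial of degree at most $D$, bounded by $\|\varphi\|_\infty$, and $\Pi\varphi(x)=\Pi[\psi(\langle x,\cdot\rangle)](x)$. Let $q$ be its Taylor polynomial of degree $\ell$ at $0$. By Markov's inequality, $q$ contributes $|q(1)|\le CD^{2\ell}\|\varphi\|_\infty$, and $|\psi-q|\le D^{2\ell+2}\|\varphi\|_\infty|t|^{\ell+1}$. Apply (3) to the remainder.

**Gaussian processes.** The following facts are standard.

**Lemma 5 (Adaptive Queries).** *Let a Gaussian process $f$ on $\mathbb S$ have a continuous, strictly positive definite covariance with RKHS norm $\|\cdot\|$. Consider an algorithm making $k$ adaptive queries in a set $Y$.*

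1. *Given the transcript, $\Pi f(x)$ is Gaussian. Its standard deviation is at least $|\Pi\psi(x)|/\|\psi\|$ for every nonzero $\psi$ in the RKHS that vanishes at the queries.*
2. *Suppose that on any $k$ points of $Y$, a function $\Delta$ agrees with some function of norm at most $\epsilon$. Then adding $\Delta$ to the mean of $f$ changes the law of the transcript by at most $\epsilon/2$ in total variation.*

*Proof.* Condition on the algorithm's randomness, and assume that its queries are distinct. Each query is determined by earlier answers. Conditional laws are therefore the same as if the realized queries had been fixed in advance.

For part 1, the conditional variance is
$$\min_{c_1,\dots,c_k}\ \sup_{\|\psi\|\le1}\Big(\Pi\psi(x)-\sum_ic_i\psi(y_i)\Big)^2.$$

For part 2, let $\Sigma$ be the covariance matrix of the realized queries and let $\boldsymbol\Delta=(\Delta(y_i))_i$. At each step, the two conditional laws of the answer are Gaussian with equal variance. By Cholesky factorization, the squared standardized differences of their means sum to $\boldsymbol\Delta^\top\Sigma^{-1}\boldsymbol\Delta$. This is the least squared norm of an interpolant, so it is at most $\epsilon^2$. The chain rule bounds the Kullback–Leibler divergence by $\epsilon^2/2$, and Pinsker's inequality finishes the proof. ∎

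## Appendix B. Proof of Lemma 1

Write $K=\sum_ju_jQ_j$, where $u_j\ge0$ and $\sum_ju_j=1$. For each fixed $j$, Appendix A gives $u_j\ge(1-o(1))K_j$. The same argument applies to $\Theta$. Its eigenvalue $\lambda_j$ on degree $j$ is its $j$th Gegenbauer coefficient divided by $N_j$. Thus
$$T\lambda_j\ge c\log^2d\quad(j\le\ell),\qquad T\lambda_j\le T\,\Theta(1)/N_{\ell+1}\le C\quad(j>\ell).$$

We have $f=\mu+G$, where $G=e^{-T\Theta}g$ has covariance $\sum_jv_jQ_j$ with $v_j=e^{-2T\lambda_j}u_j$. It has a continuous version because $K'(1)<\infty$. Its variance is $s^2=\sum_jv_j\in[c,1]$, which gives the formula for $V$.

By (3),
$$\|\mu-f^*\|_\infty\le Cd^{\ell/2}e^{-c\log^2d}\|f^*\|_\infty,\qquad\mathbb E\|\Pi G\|_\infty^2\le Cd^\ell e^{-c\log^2d}.$$
Since $\Pi f-\mu=\Pi G$, parts 1 and 2 follow.

For the random target, Bernstein's inequality bounds $\|f^*\|_\infty$ by twice the maximum of $|f^*|$ on a $1/(2\ell)$-net of size $C^d$. This is $O(\sqrt d)$ with high probability. The coefficient of $Q_j$ in $\Gamma$ is $v_j$ for $j>\ell$, and $v_j+(1-e^{-T\lambda_j})^2u_j$ for $j\le\ell$. Both lie in $[cu_j,u_j]$. ∎

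Since $\Gamma\succeq cK_j\langle y,y'\rangle^j$, every tensor $W$ of order $j$ satisfies
$$\big\|\,y\mapsto\langle W,y^{\otimes j}\rangle\,\big\|_{\mathcal H}\le C(1+j)^{A/2}\|W\|_F. \tag{5}$$
In particular, $\mathcal H$ contains all polynomials, so $\Gamma$ is strictly positive definite.

**ReLU networks satisfy (1).** With the variance-preserving initialization and no biases, the kernels obey $K^{(0)}=\Theta^{(0)}=t$ and
$$K^{(L+1)}=\kappa\circ K^{(L)},\qquad\Theta^{(L+1)}=K^{(L+1)}+\Theta^{(L)}\cdot(\kappa'\circ K^{(L)}),$$
where
$$\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}\pi=\frac1\pi+\frac t2+\sum_{i\ge1}c_it^{2i},\qquad c_i\asymp i^{-5/2}.$$
Coefficientwise, $K^{(2)}\ge c_1\kappa^2\ge c_1(\frac1\pi+\frac t2)\kappa$, $K^{(L+1)}\ge K^{(L)}/2$ and $\Theta^{(L)}\ge K^{(L)}$. Together with $\kappa(1)=\kappa'(1)=1$, this gives (1) with $A=5/2$ for all $L\ge2$.

## Appendix C. Proofs of the Lower Bounds

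### C.1 Proof of Lemma 2

Let $\rho=\cos\theta$. Choose $\chi<1$ so close to $1$ that $w_0=(1-\chi\rho)/(1+\chi\rho)$ satisfies $\tilde\omega:=\frac2\pi\arcsin w_0<\omega'$. For a large constant $L$, put $B=e^{\pi L/2}$ and
$$\Psi(t)=\cosh\Big(L\arccos\Big(w_0\,\frac{1+\chi t}{1-\chi t}\Big)\Big).$$

On the right half-plane, $|\operatorname{Re}\arccos w|\le\pi/2$. The function $\arccos w$ is imaginary on the cut $[1,\infty)$ and changes sign across it. Since $\cosh$ is even, $\Psi$ is analytic on $|t|<1/\chi$. Moreover,
$$|\Psi|\le B\ \text{ on that disc},\qquad|\Psi|\le1\ \text{ on }[\rho,1],\qquad\Psi(0)\ge B^{1-\tilde\omega}/2 .$$

Take a Taylor polynomial of $\Psi$ with error at most $1$ on the closed unit disc, and divide it by $\Psi(0)$. Once $B^{\omega'-\tilde\omega}\ge4$, we obtain a fixed real polynomial $p$ with
$$p(0)=1,\qquad|p|\le B^{\omega'}\ \text{ on }|t|\le1,\qquad|p|\le B^{-(1-\omega')}\ \text{ on }[\rho,1].$$

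Let $n=\lceil b\log d/\log B\rceil$. Let $q$ be the Taylor polynomial of degree $\ell$ of $p^{-n}$ at $0$, and set $H=qp^n$. For large $n$, we have $|p^{\pm n}|\le C$ on $|t|\le1/n$. So the $j$th coefficient of $q$ is $O(n^j)$, which proves part 1. Also $|H|\le\tilde O(d^{b\omega'})$ on the unit disc. The coefficients of $H$ obey the same bound, and (5) gives part 2.

Finally, $H-1$ vanishes to order $\ell+1$ at $0$ and is bounded by a constant on $|t|\le1/n$. The Schwarz lemma gives $|H(t)-1|\le C(n|t|)^{\ell+1}$ there. The event $|U|>1/n$ has probability at most $2e^{-d/(2n^2)}$, and $H$ is polynomially bounded in $d$. Hence $\|h-1\|_2=\tilde O(d^{-(\ell+1)/2})$. Apply (3) to $h-1$ and to $\langle z,\cdot\rangle(h-1)$. Since $\Pi$ fixes affine functions, part 3 follows. ∎

### C.2 Proof of Lemma 3

*Step 1: bounded Bernstein coefficients.* Let $q$ have degree at most $n$, where $n\ge1$, with $|q|\le1$ on $[0,1]$. Put $N=n^4$. The Bernstein operator
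$$\mathcal B_Np(u)=\sum_{i=0}^Np(i/N)\binom Niu^i(1-u)^{N-i}$$
preserves the space of polynomials of degree at most $n$. On this space, Taylor's theorem and Markov's inequality give
$$\|\mathcal B_Np-p\|_\infty\le\frac{\|p''\|_\infty}{8N}\le\frac{\|p\|_\infty}2.$$
So it has an inverse of norm at most $2$, and
$$q(u)=\sum_{i=0}^N\beta_i\binom Niu^i(1-u)^{N-i},\qquad|\beta_i|\le2 .$$

*Step 2: compression to the queries.* Let $E_1=x_0x_0^\top$ and $E_0=I-E_1$. Define
$$W=\sum_{e\in\{0,1\}^N}\beta_{|e|}\,E_{e_1}\otimes\dots\otimes E_{e_N}.$$
These tensor products are mutually orthogonal projections, so $\|W\|_{\rm op}\le2$. For $y\in\mathbb S$,
$$\langle y^{\otimes N},Wy^{\otimes N}\rangle=q(\langle x_0,y\rangle^2).$$

Let $P$ be the orthogonal projection onto the span of $y_1^{\otimes N},\dots,y_k^{\otimes N}$, and put
$$\varphi_q(y)=\langle y^{\otimes N},PWP\,y^{\otimes N}\rangle .$$
This polynomial has degree at most $2N$, is bounded by $2$ on $\mathbb S$, and equals $q(\langle x_0,y_i\rangle^2)$ at each $y_i$. Since $PWP$ has rank at most $k$, we have $\|PWP\|_F\le2\sqrt k$.

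Apply (5) to $PWP$ and to $z\otimes PWP$, and apply (4) to $\varphi_q$. For a constant $C_0=C_0(A,\ell)$,
$$\|\varphi_q\|_{\mathcal H}\le Cn^{C_0}\sqrt k,\qquad\|\langle z,\cdot\rangle\varphi_q\|_{\mathcal H}\le Cn^{C_0}\sqrt k\,\|z\|,\qquad\|\Pi\varphi_q\|_\infty\le Cn^{C_0}. \tag{6}$$

*Step 3: summation.* Fix an integer $S\ge C_0+2$. Define $\psi(u)=H(\sqrt u)$ on $[\rho^2,1]$, and extend it to $[0,\rho^2]$ by its Taylor polynomial of degree $S$ at $\rho^2$. Markov's inequality on $[\rho,1]$ gives $\|\psi\|_{C^S[0,1]}\le CD^{2S}\delta$.

Expand $\psi=\sum_{n\ge0}c_nq_n$ in the Chebyshev polynomials $q_n$ of $[0,1]$, which satisfy $|q_n|\le1$. The $c_n$ are the cosine coefficients of the periodic $C^S$ function $\vartheta\mapsto\psi((1+\cos\vartheta)/2)$. Integration by parts gives $|c_n|\le CD^{2S}\delta(1+n)^{-S}$.

Take $\varphi=\sum_nc_n\varphi_{q_n}$. This series converges uniformly and has the required values at the $y_i$. Summing (6) gives the three bounds. ∎

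### C.3 Choosing a Direction

**Lemma 6 (Planting).** *Use the random target. Let $H$ be a real polynomial and $h_z(y)=\langle z,y\rangle H(\langle x_0,y\rangle)$. Suppose that $\tau>0$ and $\tau\|h_z\|_{\mathcal H}\le\|z\|/2$ for all $z\perp x_0$.*

*For either sign, one can compute from $f$ and independent noise a standard Gaussian vector $Z\in x_0^\perp$ with the following property. Given $Z$, the process $f$ is Gaussian with mean $\pm\tau h_Z$ and a covariance $\Gamma'$. This covariance depends on neither $Z$ nor the sign, and $\frac34\Gamma\preceq\Gamma'\preceq\Gamma$.*

*Proof.* By rotation invariance, $\langle h_z,h_{z'}\rangle_{\mathcal H}=\zeta^2\langle z,z'\rangle$ on $x_0^\perp$, for some $\zeta$ with $\tau\zeta\le1/2$. Let $(e_i)$ be an orthonormal basis of $x_0^\perp$. Put $X_i=\langle f,\Gamma^{-1}h_{e_i}\rangle_{L^2}$, which is well defined because $h_{e_i}$ is a polynomial. Then $\operatorname{Cov}(X)=\zeta^2I$ and $\operatorname{Cov}(f(y),X_i)=h_{e_i}(y)$.

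With an independent standard Gaussian vector $X'$, set
$$Z=\pm\tau X+\sqrt{1-\tau^2\zeta^2}\,X'.$$
Gaussian conditioning gives the stated mean and $\Gamma'=\Gamma-\tau^2\sum_ih_{e_i}\otimes h_{e_i}$. Bessel's inequality gives $\sum_ih_{e_i}\otimes h_{e_i}\preceq\zeta^2\Gamma$. ∎

### C.4 Proof of Theorem 1

*Parameters.* Write $\omega=\omega(\theta)$. Since $a<(1-\omega)/\omega$, we can choose $b$ with
$$\frac a{2(1-\omega)}<b<\frac1{2\omega}.$$
By continuity, there are $0<r<\min(r_0,\pi/2-\theta)$, $\omega'\in(\omega(\theta+r),1)$ and $\xi>0$ such that
$$b\omega'<\tfrac12-\xi,\qquad b(1-\omega')>\xi+\tfrac a2. \tag{7}$$
Take $H$ from Lemma 2 for the radius $\theta+r$, and let $\tau=d^{\xi-1/2}$. The first inequality in (7) shows that Lemma 6 applies for large $d$.

*The generators.* The generator with sign $\pm$ computes $Z$ as in Lemma 6 and puts $z=Z/\|Z\|$. Let $n=\lceil\log d\rceil$. As a function of $Z$, choose orthonormal vectors $e_1,\dots,e_n$ perpendicular to $x_0$ and $z$. The generator outputs the point with the largest logit among
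$$x_i=x_0\cos r+\frac{z+e_i}{\sqrt2}\sin r,\qquad i=1,\dots,n.$$
All these points are at angle $r$ from $x_0$. From now on, condition on a value of $Z$ with $\sqrt d/2\le\|Z\|\le2\sqrt d$. This range has probability $1-o(1)$.

*Acceptance.* By Lemma 2 and (7), each $f(x_i)$ has conditional mean $o(1)$. Its conditional variance is at most $1$. Since $\Gamma'\succeq c\langle y,y'\rangle$, the differences $f(x_i)-f(x_j)$ have variance at least $c\sin^2r$. Sudakov's inequality gives $\mathbb E\max_if(x_i)\ge c\sqrt{\log n}-o(1)$. The maximum has variance at most $1$ by the Gaussian Poincaré inequality. So it is positive with high probability.

*Validity.* By part 3 of Lemma 2, $\Pi f(x_i)$ has conditional mean
$$\pm\tau\|Z\|\Big(\frac{\sin r}{\sqrt2}+o(1)\Big).$$
Its conditional variance is at most $1$. Take a union bound over $i$, average over $Z$, and use part 2 of Lemma 1. This gives $\pm\mu(x_\pm)\ge cd^\xi$ with high probability. The bounds on $V$ follow from $s\le1$ and the Gaussian tail bound.

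*Indistinguishability.* Given $Z$, consider the algorithm that queries $x_0,x_1,\dots,x_n$, selects the output point, and runs the local measure there. This algorithm is the same for both signs. It makes $O(d^a)$ queries, all within angle $\theta+r$ of $x_0$.

The two conditional means of $f$ differ by $2\tau h_Z$. By Lemma 3, on any possible set of queries this difference agrees with a function $2\tau\langle Z,\cdot\rangle\varphi$ whose $\mathcal H$-norm is
$$\tilde O\big(d^{\xi}\cdot d^{-b(1-\omega')}\cdot d^{a/2}\big)=o(1),$$
by (7). Its norm for $\Gamma'$ is at most $\sqrt{4/3}$ times as large. By Lemma 5, the two transcripts have total variation distance $o(1)$. The law of $Z$ is the same for both signs, so part 2 follows.

Finally, the event $f(x_0)<0$ has probability $1/2$ and is determined by the transcript. Conditioning on it preserves all conclusions. ∎

### C.5 Proof of Theorem 2

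Choose $\omega(\theta)<\omega'<\min(1,\omega(\theta)+2\eta)$ and $b=a/2$. Take $h$ from Lemma 2 with $x_0=x$. For the realized queries, take $\varphi$ from Lemma 3. Then $\psi=h-\varphi$ vanishes at every query, and
$$\Pi\psi(x)=1-o(1),\qquad\|\psi\|_{\mathcal H}\le\tilde O\big(d^{b\omega'}+d^{-b(1-\omega')}\sqrt k\big)=\tilde O(k^{\omega'/2}).$$

By Lemma 5, the conditional density of $\Pi f(x)$ given the transcript is at most $\tilde O(k^{\omega'/2})$. With $\epsilon=k^{-\omega(\theta)/2-\eta}$, we obtain
$$\Pr\big(|R(x)-\Pi f(x)|\le2\epsilon\big)\le\tilde O(\epsilon k^{\omega'/2})=o(1).$$
By Lemma 1, $|\Pi f(x)-\mu(x)|\le\epsilon$ with high probability. ∎

### C.6 Proof of Proposition 1

Let $t_0=\cos r/\sqrt{1+\sigma^2}$ and $H(t)=(2t/t_0)^{\ell+1}-1$. By (5), Lemma 6 applies with a constant $\tau>0$. Use the plus sign, put $z=Z/\|Z\|$, and output $x=x_0\cos r+z\sin r$.

For one sample $y$ in the definition of Stability, we have in probability
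$$\langle x_0,y\rangle\to t_0,\qquad\langle z,y\rangle\to\frac{\sin r}{\sqrt{1+\sigma^2}}.$$
Both $H(t_0)$ and $H(\cos r)$ are positive. So with high probability, the means of $f(x)$ and $f(y)$ given $(Z,y)$ are at least $c\sqrt d$. Their conditional variances are at most $1$. Hence $m(x)$ and $m(y)$ tend to $1$ in probability. For every $k$, we have $\hat R_{k,\sigma^2}\le1$ and
$$\mathbb E\big[1-\hat R_{k,\sigma^2}\big]=\mathbb E\big[1-m(y)+|m(x)-m(y)|\big]=o(1).$$

On the other hand, (3) gives $\|\Pi h_z+\langle z,\cdot\rangle\|_\infty=O(d^{-1/2})$. So $\Pi f(x)$ has conditional mean $-\tau\|Z\|(\sin r+o(1))$ and conditional variance at most $1$. By Lemma 1, $\mu(x)\le-c\sqrt d$ with high probability, and the bound on $V(x)$ follows. ∎

## Appendix D. Proof of the Probabilistic Guarantee

### D.1 Proof of Lemma 4

Choose $\cos\theta<\rho_1<\rho_2<R_0<1$ so that $I=[\rho_1,\rho_2]$ has harmonic measure greater than $\omega'$ at $0$ in the domain $\{|t|<R_0\}\setminus[\rho_1,R_0)$. By Appendix A and scaling, it suffices to take $\rho_1/R_0$ close to $\cos\theta$ and then $\rho_2$ close to $R_0$. By continuity, the harmonic measure exceeds $\omega'$ on some disc $|t|\le2r_1$. Write $\|\psi\|_I$ and $\|\psi\|_{R_0}$ for the maxima of $|\psi|$ on $I$ and on $|t|\le R_0$.

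*Step 1: the functional to be approximated.* Define
$$\Lambda\psi=\sum_{j\le\ell}N_j\,\mathbb E\big[\psi(U)Q_j(U)\mathbf 1_{|U|\le r_1}\big].$$
Without the indicator, this equals $\Pi[\psi(\langle x,\cdot\rangle)](x)$. Thus, uniformly in $j$,
$$\Lambda Q_j=\mathbf 1_{j\le\ell}+O(e^{-cd}), \tag{8}$$
and $\Lambda t^j=1+o(1)$ for $j\le\ell$.

Split a polynomial $\psi$ into its Taylor polynomial of degree $\ell$ and a remainder. By Cauchy's estimates, the Taylor coefficients are at most $C\max_{|t|\le2r_1}|\psi|$. On $|t|\le r_1$, the remainder is at most $C|t|^{\ell+1}$ times the same maximum. Applying (3) to the truncated remainder gives $|\Lambda\psi|\le C\max_{|t|\le2r_1}|\psi|$. The two-constants theorem and the weighted arithmetic–geometric mean inequality now give
$$|\Lambda\psi|\le C\|\psi\|_I^{\omega'}\|\psi\|_{R_0}^{1-\omega'}\le Cd^{b(1-\omega')}\|\psi\|_I+Cd^{-b\omega'}\|\psi\|_{R_0}. \tag{9}$$

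*Step 2: duality.* Restrict to real polynomials of degree at most $D=\lceil C_1\log d\rceil$, where $C_1$ is a large constant. By Hahn–Banach, $\Lambda=\Lambda_1+\Lambda_2$, where the two functionals are bounded by the two respective terms of (9). The dual unit ball of $\|\cdot\|_I$ is the convex hull of the signed point evaluations on $I$. By Carathéodory's theorem,
$$\Lambda_1\psi=\sum_{i=1}^{D+2}w_i\psi(t_i),\qquad t_i\in I,\qquad\sum_i|w_i|\le Cd^{b(1-\omega')}.$$

*Step 3: all degrees.* Fix $R_1\in(R_0,1)$, and insert the indicator of $|U'|\le(1-R_1)/2$ in (2). Odd powers of $U'$ still average to zero, so the result is a real polynomial. It is bounded by $1$ on $|t|\le R_1$, and it is within $O(e^{-cd})$ of $Q_j$ on $[-1,1]$.

Let $q_j$ be its Taylor polynomial of degree $D$. The truncation error on $|t|\le R_0$ is at most $C(R_0/R_1)^D$. For large $C_1$, uniformly in $j$, we therefore have $\|q_j\|_{R_0}\le2$ and $|q_j-Q_j|\le d^{-b-\ell}$ on $[-R_0,R_0]$. Using (3) and (8),
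$$\sum_iw_iQ_j(t_i)=\Lambda_1q_j+O(d^{-b\omega'})=\Lambda q_j+O(d^{-b\omega'})=\mathbf 1_{j\le\ell}+O(d^{-b\omega'}).$$

*Step 4: exactness in low degrees.* Add $\ell+1$ fixed distinct nodes $t_i'\in I$. The matrix $(Q_j(t_i'))_{0\le i,j\le\ell}$ converges to an invertible Vandermonde matrix. So weights of size $O(d^{-b\omega'})$ at these nodes cancel the errors for $j\le\ell$. Since $|Q_j|\le1$, the other bounds are preserved. ∎

### D.2 Proof of Theorem 3

Choose $\max(0,\omega-2\eta)<\omega'<\omega$. By Bernstein's inequality, rounding changes $\mu$ by $\tilde O(d^{1/2-B})$, which is negligible for large $B$. The nodes are bounded away from $\cos\theta$, so all queries lie within angle $\theta$ of $x$ for large $d$.

*Bias.* Write $f=\mu+G$ as in Appendix B, and put $\epsilon_j=\sum_iw_iQ_j(t_i)$. Since $\epsilon_j=1$ for $j\le\ell$, every fixed point $y$ satisfies
$$\sum_iw_iA_{t_i}f(y)-\mu(y)=\sum_iw_iA_{t_i}G(y).$$
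The right side is a centered Gaussian with variance
$$\sum_jv_j\epsilon_j^2\le e^{-c\log^2d}+Cd^{-2b\omega'}.$$
At a point independent of the seed, the bias is thus $\tilde O(d^{-b\omega'})$ with high probability. By a union bound, it is $\tilde O(\sqrt d\,d^{-b\omega'})$ at all $e^{O(d\log d)}$ net points simultaneously.

*Sampling error.* We bound the variance of $f$ on all rings around net points at once. For $\mu$, Bernstein's inequality and the Poincaré inequality on the unit sphere of $\mathbb R^{d-1}$ bound this variance by $\ell^2\|\mu\|_\infty^2/(d-2)=O(\log^2d)$.

On a fixed ring, $G$ is a rotation-invariant Gaussian process with pointwise variance at most $1$. Its variance over the ring has the form $Y=\sum_i\nu_iX_i^2$, where the $X_i$ are independent standard Gaussians and $\sum_i\nu_i\le1$. Every nonconstant space of harmonics on the ring has dimension at least $d-1$, so $\nu_i\le1/(d-1)$. Therefore
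$$\mathbb Ee^{(d-1)Y/4}=\prod_i\Big(1-\frac{(d-1)\nu_i}2\Big)^{-1/2}\le e^{(d-1)/2},$$
and $\Pr(Y>\log^2d)\le e^{-cd\log^2d}$. A union bound shows that, with high probability, $f$ has variance $\tilde O(1)$ on every ring that the algorithm can use.

Given such an $f$ and any $x$, the samples are independent. Chebyshev's inequality bounds the sampling error by $\tilde O(d^{b(1-\omega')}/\sqrt k)$ with high probability.

*Choice of $b$.* For part 1, take $b=a/2$. Both errors are then $\tilde O(k^{-\omega'/2})$. For part 2, take $b=(1+a)/2$. Both errors are then $\tilde O(\sqrt d\,(dk)^{-\omega'/2})$. Since $\omega'>\omega-2\eta$, the logarithmic factors are absorbed for large $d$. ∎
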